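# A short convergence proof of a multigrid method for variational inequalities with a nonlinear term

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Badea [2016], continuing Badea [2008] and Badea [2014], introduced a multigrid method for variational inequalities governed by an operator $F'+T$. Here $F$ is $\alpha$-strongly convex with a Lipschitz derivative, and $T$ is $\gamma$-Lipschitz. Each iteration freezes the argument of $T$ and performs $\kappa$ multiplicative sweeps. Assuming a stable decomposition and a strengthened Cauchy–Schwarz inequality, the main theorem of that paper gives a global linear rate when $\gamma/\alpha<1/2$ and $\kappa$ is large enough. Its proof takes the rate of the sweeps from Theorem 2.2 of Badea [2014]. It then introduces the exact solution of the frozen problem, and eliminates it through a chain of estimates involving two consecutive iterates and the true solution.

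We give a short proof of the whole theorem, including the rate of the sweeps. It rests on two observations.

1. If the energy is linearized at the *starting point* of a sweep, strong convexity produces exactly the sum of squares that bounds the stable decomposition. One application of Young's inequality then gives the estimate for the sweep.
2. This estimate holds against *every* point of the convex set, whether or not it minimizes the frozen energy. We apply it directly to the true solution, so the solution of the frozen problem is not needed.

The proof gives a smaller convergence factor and dispenses with one of the original assumptions. With a second choice of the comparison point, it also gives convergence whenever $\gamma/\alpha<1$ and $\kappa$ is large enough.

Comparing the energy error with the energy decrease in one sweep is the classical approach to subspace corrections; see Tai and Xu [2002], Badea et al. [2003] and Badea [2014]. Two results are particularly close to our estimate for one sweep. Chen et al. [2020, Corollary 3.8] obtain a factor of the same form for unconstrained minimization in a Hilbert space. Park [2026, Proposition 3.4] treats a quadratic energy plus a nonsmooth convex term in a Hilbert space, by means of a generalized Xu–Zikatanov identity. The cancellation in our first observation already occurs there, in an exact expansion of the quadratic form with an arbitrary comparison point. Step 1 below is a direct version of it for a nonquadratic $F$ in a Banach space. Both works concern minimization, whereas $T$ need not be a derivative. Linearizing at the old iterate, and testing on the segment joining an iterate to the solution, are also familiar from proximal gradient methods (Beck and Teboulle [2009], Nesterov [2013]). None of these results is used in our proofs.

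Section 2 contains the algorithm, the assumptions and the proofs. Section 3 records the consequences for finite element spaces.

## 2 Abstract convergence results

The setting, the algorithm and the assumptions are those of Badea [2016], in shorter notation. Let $K$ be a nonempty closed convex subset of a reflexive Banach space $V$. Let $F:V\to\mathbf R$ be Gâteaux differentiable, with constants $\alpha,\beta>0$ such that, for all $x,y\in V$,

$$\alpha\|y-x\|^2\le\langle F'(y)-F'(x),y-x\rangle,\qquad \|F'(y)-F'(x)\|_{V'}\le\beta\|y-x\|. \tag{1}$$

Integration along the segment from $x$ to $y$ gives

$$F(x)-F(y)+\frac\alpha2\|y-x\|^2\le\langle F'(x),x-y\rangle. \tag{2}$$

This inequality is unchanged if a continuous linear functional is added to $F$. Let $T:V\to V'$ satisfy

$$\|T(y)-T(x)\|_{V'}\le\gamma\|y-x\|\quad\text{for all }x,y\in V, \tag{3}$$

and write $\theta=\gamma/\alpha$. The problem is to find

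$$u\in K:\quad\langle F'(u)+T(u),v-u\rangle\ge0\quad\text{for all }v\in K. \tag{4}$$

We suppose throughout that $\theta<1$. Then (4) has a unique solution. Indeed, let $\Phi(x)$ be the minimizer of $F+\langle T(x),\cdot\rangle$ on $K$. Adding the optimality conditions for $\Phi(x)$ and $\Phi(y)$ gives $\|\Phi(x)-\Phi(y)\|\le\theta\|x-y\|$, and the solutions of (4) are the fixed points of $\Phi$.

The error is measured by $E(v)=F(v)-F(u)+\langle T(u),v-u\rangle$. By (2) and (4),

$$\frac\alpha2\|v-u\|^2\le E(v)\quad\text{for all }v\in K. \tag{5}$$

Let $V_1,\dots,V_J$ be closed subspaces of $V$, let $V_{j1},\dots,V_{jI_j}$ be closed subspaces of $V_j$, and put $I=\max_jI_j$. We order the pairs $(j,i)$ as the algorithm visits them: $j$ decreases from $J$ to $1$ and, on each level, $i$ increases from $1$ to $I_j$. This order is denoted by $\preceq$. A sum without limits runs over all pairs.

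**Assumption 1.** *Given $w\in K$, convex sets $\mathcal K_J,\dots,\mathcal K_1$ are constructed successively. The set $\mathcal K_j$ is constructed once elements $w_k\in\mathcal K_k$, $k>j$, have been chosen, and*

$$0\in\mathcal K_j\subset\Big\{y\in V_j:\ w+\sum_{k>j}w_k+y\in K\Big\}.$$

The level corrections will have the form $w_j=w_{j1}+\dots+w_{jI_j}$, with each $w_{ji}$ chosen in turn from the admissible set

$$A_{ji}=\{y\in V_{ji}:\ w_{j1}+\dots+w_{j,i-1}+y\in\mathcal K_j\}.$$

Notice that $0\in A_{ji}$. This follows from Assumption 1 if $i=1$, and from $w_{j,i-1}\in A_{j,i-1}$ if $i>1$.

**Algorithm 1.** *Choose $u^0\in K$ and an integer $\kappa\ge1$. Given $u^n\in K$, put*

$$G(v)=F(v)+\langle T(u^n),v\rangle.$$

*A sweep from $w\in K$ finds, for each pair $(j,i)$ in turn, a correction $w_{ji}\in A_{ji}$ such that*

$$\langle G'(z_{ji}),y-w_{ji}\rangle\ge0\quad\text{for all }y\in A_{ji},\qquad\text{where }\ z_{ji}=w+\sum_{(k,l)\preceq(j,i)}w_{kl}. \tag{6}$$

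*The sweep returns $w^+=w+\sum w_{ji}$. The iterate $u^{n+1}$ is the result of $\kappa$ consecutive sweeps starting from $u^n$, all with the same $G$.*

By Assumption 1, $w^+\in K$. As in Badea [2016], the local problems (6) are understood to be solvable, which is automatic if the sets $\mathcal K_j$ are closed.

**Assumption 2.** *1. There are constants $\beta_{jk}=\beta_{kj}\in(0,1]$ such that, for all $x\in V$, $y_{kl}\in V_{kl}$ and $y_{ji}\in V_{ji}$,*

$$\langle F'(x+y_{kl})-F'(x),y_{ji}\rangle\le\beta\beta_{kj}\|y_{kl}\|\,\|y_{ji}\|.$$

*2. There is $C_1>0$ such that $\|\sum y_{ji}\|\le C_1(\sum\|y_{ji}\|^2)^{1/2}$ for all $y_{ji}\in V_{ji}$.*

**Assumption 3.** *There is $C_2>0$ with the following property. For all $w,v\in K$ and all successive choices $w_{ji}\in A_{ji}$ starting from $w$, there exist $v_{ji}\in A_{ji}$ such that*

$$v-w=\sum v_{ji},\qquad\sum\|v_{ji}\|^2\le C_2^2\Big(\|v-w\|^2+\sum\|w_{ji}\|^2\Big).$$

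We use the constants

$$B=\max_k\sum_{j=1}^J\beta_{kj},\qquad M=\frac{\beta IBC_2}{\alpha},\qquad q=\Big(\frac{M^2}{M^2+1}\Big)^\kappa. \tag{7}$$

Part (b) of the following theorem is Theorem 1 of Badea [2016], and part (a) is the stronger form which we prove.

**Theorem 1.** *Suppose that (1), (3) and Assumptions 1, 2.1 and 3 hold.*

*(a) If $\rho:=2\theta+q(1+2\theta)<1$, then the iterates of Algorithm 1 satisfy*

$$E(u^{n+1})\le\rho\,E(u^n)\quad\text{for all }n\ge0. \tag{8}$$

*(b) Let $C_1$ be as in Assumption 2.2, and put*

$$\varepsilon=\frac{\alpha}{2\beta IBC_2},\qquad\tilde C=\frac1{C_2\varepsilon}\Big[1+C_2+C_1C_2+\frac{C_2}\varepsilon\Big],\qquad\tilde q=\Big(\frac{\tilde C}{\tilde C+1}\Big)^\kappa. \tag{9}$$

*If*

$$\theta<\frac12\qquad\text{and}\qquad\tilde q<\frac{1-2\theta}{1+3\theta+4\theta^2+\theta^3}, \tag{10}$$

*then Algorithm 1 converges to $u$. With $\tilde\rho=2\theta+\tilde q\,(1+3\theta+4\theta^2+\theta^3)$, we have for all $n\ge0$*

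$$E(u^{n+1})\le\tilde\rho^{\,n}E(u^0),\qquad\|u^n-u\|^2\le\frac2\alpha\,\tilde\rho^{\,n}E(u^0). \tag{11}$$

*Proof. Step 1: the sweeps.* Fix $n$, a sweep $w\mapsto w^+$ and any $v\in K$. Put

$$S^2=\sum\|w_{ji}\|^2,\qquad R^2=\|v-w\|^2+S^2.$$

For any $y_{ji}\in A_{ji}$, inequalities (2) and (6) give

$$G(z_{ji})-G(z_{ji}-w_{ji})+\frac\alpha2\|w_{ji}\|^2\le\langle G'(z_{ji}),w_{ji}\rangle\le\langle G'(z_{ji}),y_{ji}\rangle.$$

Since $z_{ji}-w_{ji}$ is the point preceding $z_{ji}$ in the sweep, the sum over all pairs telescopes:

$$G(w^+)-G(w)+\frac\alpha2S^2\le\sum\langle G'(z_{ji}),y_{ji}\rangle. \tag{12}$$

We use (12) twice. The choice $y_{ji}=0$ gives

$$\frac\alpha2S^2\le G(w)-G(w^+). \tag{13}$$

Next, take $y_{ji}=v_{ji}$ from Assumption 3. Add to (12) the inequality $G(w)-G(v)+\frac\alpha2\|v-w\|^2\le-\sum\langle G'(w),v_{ji}\rangle$, which is (2). Telescoping $G'(z_{ji})-G'(w)=F'(z_{ji})-F'(w)$ along the sweep, we obtain

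$$\begin{aligned}
G(w^+)-G(v)+\frac\alpha2R^2
&\le\sum_{(j,i)}\ \sum_{(k,l)\preceq(j,i)}\langle F'(z_{kl})-F'(z_{kl}-w_{kl}),v_{ji}\rangle\\
&\le\beta\sum_{(j,i)}\sum_{(k,l)}\beta_{kj}\|w_{kl}\|\,\|v_{ji}\|\\
&\le\beta IB\,S\Big(\sum\|v_{ji}\|^2\Big)^{1/2}\\
&\le\alpha MSR\ \le\ \frac\alpha2R^2+\frac\alpha2M^2S^2.
\end{aligned} \tag{14}$$

The second line is Assumption 2.1. The third is the Cauchy–Schwarz inequality with weights $\beta_{kj}$, whose sum over either pair of indices is at most $IB$. The last line uses Assumption 3 and Young's inequality.

The terms in $R^2$ cancel, and (13) gives $G(w^+)-G(v)\le M^2\,[G(w)-G(w^+)]$. Equivalently,

$$G(w^+)-G(v)\le\frac{M^2}{M^2+1}\,[G(w)-G(v)].$$

This inequality can be iterated whatever the sign of its two sides. After $\kappa$ sweeps,

$$G(u^{n+1})-G(v)\le q\,[G(u^n)-G(v)]\quad\text{for all }v\in K. \tag{15}$$

*Step 2: the nonlinear term.* We have $G(v)-G(u)-E(v)=\langle T(u^n)-T(u),v-u\rangle$. Hence, by (3) and (5), every $v\in K$ satisfies

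$$|G(v)-G(u)-E(v)|\le\gamma\|u^n-u\|\,\|v-u\|\le\theta\,[E(u^n)+E(v)]. \tag{16}$$

Take $v=u$ in (15), and apply (16) to both sides:

$$(1-\theta)E(u^{n+1})-\theta E(u^n)\le q(1+2\theta)E(u^n).$$

Thus $(1-\theta)E(u^{n+1})\le(\rho-\theta)E(u^n)$. Since $\rho<1$, we have $\rho-\theta\le(1-\theta)\rho$, and (8) follows.

For (b), observe that $\tilde C\ge\varepsilon^{-2}=4M^2$. Therefore $q\le\tilde q$ and $\rho\le\tilde\rho$, while (10) says that $\tilde\rho<1$. Part (a) gives $E(u^n)\le\tilde\rho^{\,n}E(u^0)$ for all $n$. Together with (5), this implies (11). ∎

*Remark 1.* Assumption 2.2 serves only to define $\tilde C$, and the constant $M^2$ that replaces $\tilde C$ is at most $\tilde C/4$. The condition $\rho<1$ was not used in deriving (15) and (16).

A different choice of $v$ in (15) removes the restriction $\theta<1/2$. This supplement is not needed for Theorem 1.

**Theorem 2.** *Suppose that (1), (3) and Assumptions 1, 2.1 and 3 hold, and that $\theta<1$. With $s=\sqrt q$, we have for all $n\ge0$*

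$$E(u^{n+1})\le\Big[s(1+2\theta)+\theta^2\,\frac{1+s}{1-s}\Big]E(u^n). \tag{17}$$

*The factor in brackets tends to $\theta^2$ as $\kappa\to\infty$. In particular, Algorithm 1 converges linearly for all sufficiently large $\kappa$.*

*Proof.* Write $g=G-G(u)$, $r=\|u^{n+1}-u\|$ and $\lambda=(1-s)/(1+s)$. Let $v=(u^{n+1}+su)/(1+s)\in K$. Apply (2) to $G$ with $x=v$, first with $y=u^{n+1}$ and then with $y=u$. Adding the first inequality to $s$ times the second gives

$$(1+s)\,g(v)\le g(u^{n+1})-\frac\alpha2\,\frac s{1+s}\,r^2.$$

By (15), $g(u^{n+1})\le s^2g(u^n)+(1-s^2)g(v)$. Substituting the bound on $g(v)$, rearranging and dividing by $s$, we find

$$g(u^{n+1})\le s\,g(u^n)-\frac{\alpha\lambda}2r^2.$$

Now (16) and Young's inequality yield

$$\begin{aligned}
E(u^{n+1})&\le s(1+2\theta)E(u^n)+\gamma\|u^n-u\|\,r-\frac{\alpha\lambda}2r^2\\
&\le s(1+2\theta)E(u^n)+\frac{\gamma^2}{2\alpha\lambda}\|u^n-u\|^2,
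\end{aligned}$$

and (17) follows from (5). ∎

*Remark 2.* The condition $\theta<1$ cannot be relaxed to $\theta\le1$. Take $J=I=1$, $V=K=V_1=V_{11}=\mathcal K_1=\mathbf R$, $F(v)=v^2/2$ and $T(v)=v$. Then $\theta=1$ and the solution is $u=0$, but $u^{n+1}=-u^n$ for every $\kappa$.

## 3 Multilevel and multigrid methods

Consider $J\ge2$ nested regular meshes of a domain $\Omega\subset\mathbf R^d$, with sizes $h_1\ge\dots\ge h_J$. Let $V_j$ be the space of linear finite elements on the $j$th mesh that vanish on $\partial\Omega$, and equip $V=V_J$ with the $H^1$ norm $\|\cdot\|_1$. The subspaces $V_{ji}$ correspond to an overlapping decomposition of $\Omega$ on level $j$.

We use two facts from Badea [2014], as stated in Section 3 of Badea [2016]. They serve only to verify the assumptions in this application. First, for a two-obstacle set $K=[\varphi,\psi]$, the level sets constructed there satisfy Assumptions 1 and 3 with

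$$C_2=CI^2(J-1)^{1/2}S_d(J),\qquad S_d(J)^2=\sum_{j=2}^JC_d(h_{j-1},h_J)^2. \tag{18}$$

Here $C$ is independent of $J$ and of the $I_j$, and $C_d(H,h)$ equals $1$ for $d=1$, $(1+\ln(H/h))^{1/2}$ for $d=2$, and $(H/h)^{(d-2)/2}$ for $d>2$. Second, in the multigrid case, where the decompositions come from the supports of the nodal basis functions, Assumption 2.1 holds with $B$ bounded independently of $J$.

If $I$, $B$ and $\beta/\alpha$ are bounded independently of $J$, then (7) and (18) give

$$M^2+1\le C'JS_d(J)^2, \tag{19}$$

with $C'$ independent of $J$. Inserting this bound into Theorem 1(a) recovers the dependence on the number of levels found in Corollary 1 of Badea [2016]. Theorem 2 extends it to the full range $\theta<1$.

**Corollary 1.** *Suppose that (1), (3) and Assumptions 1, 2.1 and 3 hold, with $C_2$ given by (18). Suppose also that $I$, $B$ and $\beta/\alpha$ are bounded independently of $J$, and that $\theta<1$. Then there is a constant $c$, depending only on $\theta$ and $C'$, such that $\kappa\ge cJS_d(J)^2$ implies*

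$$\|u^n-u\|_1^2\le\frac2\alpha\Big(\frac{1+\theta^2}2\Big)^nE(u^0)\quad\text{for all }n\ge0.$$

*Proof.* There is $s_0\in(0,1)$, depending only on $\theta$, such that the factor in (17) is at most $(1+\theta^2)/2$ whenever $s\le s_0$. By (7), $s\le\exp\big(-\kappa/(2(M^2+1))\big)$. In view of (19), it suffices to take $c=2C'\ln(1/s_0)$ and to apply (17) and (5). ∎
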